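# Computing Approximately Optimal Tolls in Routing Games from Equilibrium Flows Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well can tolls be set in a nonatomic routing game if the latency functions are unknown and each experiment reveals only the equilibrium flow? Optimal tolls are known to be out of reach in this model. Charging nothing leaves us with the price of anarchy, which is $\Theta(r/\log r)$ for polynomial latencies of degree $r$. We show that for single-commodity games the best possible approximation factor is $\Theta(\sqrt{r/\log r})$, the square root of the price of anarchy. This factor is attained on every directed graph with polynomially many queries, and in polynomial time if the graph is acyclic. With $O(\log r)$ commodities, however, the factor is $\Omega(r/\log^2 r)$, whatever the number of queries.

## 1 Introduction and Preliminaries

A nonatomic routing game consists of a directed graph $G=(V,E)$ with $m$ edges, latency functions $l=(l_e)_{e\in E}$, and $k$ commodities, each with a source, a sink and a demand. All flows below are feasible, that is, they route the demands. The total latency and the potential of a flow $f$ are
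$$\operatorname{cost}(f,l)=\sum_e f_e\,l_e(f_e),\qquad \Phi(f,l)=\sum_e\int_0^{f_e}l_e(x)\,dx .$$
We write $\operatorname{opt}(l)$ for the minimum total latency. For tolls $\tau\in\mathbb R_+^E$, the Wardrop equilibrium $\operatorname{eqf}(l,\tau)$ is the flow that minimizes $\Phi(f,l)+\tau\cdot f$ [2].

Let $\mathcal P_r$ be the set of polynomials of degree at most $r$ with nonnegative coefficients, where $r\ge2$. Following Bhaskar et al. [3], such a polynomial is *standard* if its coefficients are multiples of $1/U$ in $[0,U]$ and its linear coefficient is positive. The bound $U$ is known, and $\log U$ counts toward the input size. As in [3], "polynomial" running times and query bounds refer to fixed $r$. The constants in our approximation factors are absolute.

We work in the query model of [3]. The graph and the commodities are known, and the standard latency functions $l^*$ are hidden. An algorithm submits tolls $\tau$ and is told $\operatorname{eqf}(l^*,\tau)$. It *achieves factor* $\alpha$ if the tolls it finally outputs satisfy $\operatorname{cost}(\operatorname{eqf}(l^*,\tau),l^*)\le\alpha\operatorname{opt}(l^*)$ for every $l^*$, in expectation if it is randomized.

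Barman, Bhaskar and Swamy [1] showed that factor $1$ is impossible. They gave two games on two parallel links that answer all queries identically but have different optima. They then obtained optimal tolls from an oracle that also reports the total latency. Roth, Ullman and Wu [8] use this stronger oracle as well, and Cui, Fazel and Du [5] observe the latency of each edge.

We ask what factor the original oracle permits. The example of [1] gives a lower bound of $4/3$. Zero tolls achieve the price of anarchy, which is $(1+o(1))\,r/\ln r$ [9]. We are not aware of a better bound on either side. Throughout, let
$$\rho=\sqrt{r/\ln r}.$$

**Theorem 1.** *For single-commodity games:*

*(a) No algorithm achieves a factor below $(1-o(1))\rho$, even on two parallel links and with unlimited queries.*

*(b) Factor $O(\rho)$ is achievable on every graph with polynomially many queries, and in polynomial time on acyclic graphs.*

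**Theorem 2.** *For $k\ge3$ commodities, every algorithm has factor $\Omega(\rho^{2-2/(k-1)}/k)$, even on acyclic graphs with a common sink and with unlimited queries. For $k=\lceil\ln r\rceil+1$ this is $\Omega(r/\log^2r)$.*

Thus four commodities already rule out the square root. We do not close the remaining logarithmic gap for many commodities, and we do not claim polynomial running time on graphs with directed cycles.

Our proof borrows three ideas. Learning latencies only up to an equivalence appears, for payoff queries, in Fearnley et al. [6]. The edge classes of Lemma 5, and their contraction to a 3-edge-connected graph, are those used by Caporaso and Viviani [4]. The function $A$ in Lemma 6 is the Kaiser–Bessel window of signal processing [7].

## 2 Computing Approximately Optimal Tolls

### 2.1 Lower bounds from indistinguishable games

If several games answer all queries identically, the output of an algorithm has the same distribution in each of them. Total latency is convex in the flow, so by Jensen's inequality the expected cost is at least the cost of the mean induced flow. It therefore suffices to show that every flow is bad for one of the games.

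*Proof of Theorem 1(a).* Take two parallel links and demand $1$. Let
$$l^1=\Big(\tfrac{(1+x)^r-(1-x)^r}{2},\ 0\Big),\qquad l^2=\Big(\tfrac{(1+x)^r+(1-x)^r}{2},\ x^r\Big),$$
where each entry is a function of the flow on its own link. For $r=1$ this would be the example of [1]. Add $r^{-4}x$ to all four functions, which makes them standard. When link 1 carries flow $x$ and link 2 carries $1-x$, the difference between the two latencies is the same in both games. So the games have the same equilibrium under all tolls.

Suppose $x\ge r^{-2}$. In the first game this flow costs at least $rx^2\ge r^{-3}$, while $\operatorname{opt}(l^1)\le r^{-4}$. The ratio is at least $r$.

Suppose $x<r^{-2}$. In the second game this flow costs at least $(1-x)^{r+1}=1-o(1)$. Sending $y=\ln(2\rho)/r=(\frac12+o(1))\rho^{-2}$ on link 1 shows that
$$\operatorname{opt}(l^2)\le y\,\frac{2\rho+1}{2}+\frac1{2\rho}+r^{-4}=\frac{1+o(1)}{\rho}.\qquad\blacksquare$$

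*Proof of Theorem 2.* Let $r$ be large, $p=k-1$, and $a=\lceil(1-1/p)\ln\rho^2\rceil/r$. Then $a\le\rho^{-2}$. The graph has edges $(s,v_i)$ and $(v_i,t)$ for $i\in[p]$. One commodity sends $pa$ units from $s$ to $t$. For each $i$, another commodity sends $1-a$ units from $v_i$ to $t$. Hence, if $(s,v_i)$ carries $x_i$, then $(v_i,t)$ carries $x_i+1-a$.

For $j\in[p]$, define game $j$ as follows. Edge $(v_j,t)$ has latency $x^r$, each edge $(s,v_i)$ with $i\ne j$ has latency $(x+1-a)^r$, and the other edges have latency $0$. Add $x/r$ to every edge to make the functions standard. The latency of each route $s\to v_i\to t$ is the same function of $x_i$ in all $p$ games, so the games have the same equilibrium under all tolls.

Every flow has $x_j\ge a$ for some $j$, and then costs at least $1$ in game $j$. In that game, the flow with $x_j=0$ and $x_i=pa/(p-1)$ for $i\neq j$ costs at most
$$(1-a)^{r+1}+pa\Big(1+\frac a{p-1}\Big)^r+\frac{8p}r=O\big(p\,\rho^{-2+2/p}\big).\qquad\blacksquare$$

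### 2.2 A matching upper bound for a single commodity

From now on there is one commodity, with source $s$ and sink $t$, and its demand is scaled to $1$. A flow is *acyclic* if its support is. For standard latencies, equilibria and optimal flows are acyclic, and $\operatorname{opt}(l)\ge 1/(mU)$.

Our algorithm is optimistic: among all games consistent with the oracle, it picks one whose optimum is cheapest, and it induces that optimum. The work lies in showing that the true game cannot punish this choice by more than $O(\rho)$. All queries are made through the following result.

**Theorem 3** ([3, Theorem 3.6]). *Given an acyclic target flow $f$ and $\delta>0$, one can either compute tolls $\tau$ with $\|\operatorname{eqf}(l^*,\tau)-f\|_\infty\le2\delta$, or determine that no tolls induce $f$. The time and the number of queries are polynomial in $\log(1/\delta)$ and the input size, which also bounds the encoding length of $f$ and of the tolls sought.*

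With one commodity, suitable tolls always exist. Number the vertices in the support of $f$ in a topological order $\pi$, and let $W=(r+1)U$. Charge $W(\pi(b)-\pi(a))-l_e^*(f_e)$ on each support edge $e=(a,b)$, and $W|V|$ on every other edge.

**Equivalent latency functions.** Circulations below may have entries of either sign. Call $l,\hat l\in\mathcal P_r^E$ *equivalent* if
$$\sum_e z_e\,l_e(f_e)=\sum_e z_e\,\hat l_e(f_e)\tag{1}$$
for every acyclic flow $f$ and every circulation $z$ that vanishes outside the support of $f$.

An *$s$-$t$ dag* is an acyclic subgraph that is a union of $s$-$t$ paths. The support of an acyclic flow is one. Every $s$-$t$ dag $D$ carries a flow that is positive on all its edges, so the differences of flows on $D$ span its circulations.

**Lemma 4.** *If $l$ and $\hat l$ are equivalent, then $\Phi(f,l)-\Phi(f,\hat l)$ is the same for all acyclic flows $f$.*

*Proof.* By (1), the difference is constant over the flows on any one $s$-$t$ dag. It remains to connect any two simple $s$-$t$ paths $P\ne Q$ through such dags. Let $a$ be the end of their longest common prefix, and let $b$ be the first vertex of $Q$ after $a$ that lies on $P$. Replace the $a$-$b$ segment of $P$ by that of $Q$ to get a path $P'$. Then $P\cup P'$ is acyclic, and $P'$ shares a longer prefix with $Q$. Repeat until $Q$ is reached. $\blacksquare$

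Fix an $s$-$t$ dag $D$. An edge is *fixed* if it lies on every $s$-$t$ path of $D$. Two other edges $e,e'$ of $D$ are in the same *class* if either $h_e=h_{e'}$ for all flows $h$ on $D$, or $h_e+h_{e'}=1$ for all of them. Choose a representative $e_S$ of each class $S$. Let $S^+$ consist of the edges of $S$ that always carry the same flow as $e_S$, and let $S^-=S\setminus S^+$, which may be empty. Define
$$u_S=\sum_{e\in S^+}l_e,\qquad v_S=\sum_{e\in S^-}l_e,$$
and define $\hat u_S,\hat v_S$ from $\hat l$ in the same way. Each class thus behaves like a pair of parallel links.

**Lemma 5.** *(a) If $l$ and $\hat l$ are equivalent, then for each class $S$ the polynomials $u_S(x)-v_S(1-x)$ and $\hat u_S(x)-\hat v_S(1-x)$ differ by a constant.*

*(b) Suppose $D$ is a maximal $s$-$t$ dag in $G$, and $g$ is any acyclic flow in $G$. Then $g_e=1$ for every fixed edge $e$, and $g_e+g_{e'}\ge1$ whenever $e\in S^+$ and $e'\in S^-$.*

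*Proof.* (a) Let $Z$ be the space of circulations of $D$. If $z_e=0$ throughout $Z$, then $e$ is fixed. If two non-fixed edges satisfy $z_e=z_{e'}$ throughout $Z$, or $z_e=-z_{e'}$ throughout $Z$, then they are in the same class, because both $h_e$ and $h_{e'}$ range over exactly $[0,1]$.

Contract all edges of $D$ except the representatives. The circulations of the resulting graph are the restrictions of the members of $Z$. So, ignoring directions, this graph has no cut with one or two edges. By Menger's theorem, $e_S$ is a loop or is the only common edge of two undirected cycles. In either case there are $z,z'\in Z$ such that $z_ez'_e=1$ for $e\in S$ and $z_ez'_e=0$ for $e\notin S$.

Differentiate (1) in the direction $z'$, at a flow $h$ that is positive on $D$. This gives $\sum_{e\in S}(l_e-\hat l_e)'(h_e)=0$. Since $h_{e_S}$ ranges over $(0,1)$, the two polynomials in (a) have the same derivative.

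(b) Let $F$ be $\{e\}$ or $\{e,e'\}$, respectively. Every $s$-$t$ path of $D$ has exactly one edge in $F$. It suffices to show that every $s$-$t$ path of $G$ meets $F$.

Let $X$ be the set of vertices reachable from $s$ in $D\setminus F$, and let $Y$ be the set of remaining vertices of $D$. Then $t\in Y$. No edge of $D$ goes from $Y$ to $X$, since such an edge would lie on an $s$-$t$ path of $D$ that meets $F$ twice.

An $s$-$t$ path of $G$ that avoids $F$ would contain a subpath from $X$ to $Y$ with no inner vertex in $D$. By the definition of $X$, this subpath is not an edge of $D$. Adding it to $D$ creates no cycle, which contradicts maximality. $\blacksquare$

**A filter for steep terms.** The dangerous terms of a latency function are those that drop sharply when a little flow is removed, like $x^r$ in the proof of Theorem 1(a). We detect them with a function that rises at an exponential rate, up to a point, and then levels off.

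**Lemma 6.** *There is a constant $C$ such that, for all sufficiently large $\rho$, some real entire function $N$ with $N(0)=0$ satisfies:*

*(a) $|N^{(n)}(0)|\le C/\rho$ for all $n\ge1$;*

*(b) $-\frac14\le N(\xi)\le C\rho$ for all $\xi\ge0$;*

*(c) $N(\xi)\ge\frac34$ for $\ln\rho-1\le\xi\le\rho^2$.*

*Proof.* We use the Bessel function
$$I_0(x)=\sum_{n\ge0}\frac{(x^2/4)^n}{n!^2}=\frac1{2\pi}\int_0^{2\pi}\exp(x\cos\varphi)\,d\varphi .$$
It is increasing for $x\ge0$, it is $\Theta(\exp(x)/\sqrt x)$ for $x\ge1$, and $|I_0(ix)|\le1$ for real $x$.

Let $\lambda=\ln\rho-1$ and $R=(2+\sqrt2)\lambda$, so that $R-R/\sqrt2=\lambda$. Define the entire function
$$A(\xi)=I_0\Big(\sqrt{\xi(2R-\xi)}\Big),\qquad\text{and let}\quad M=A(\lambda)=I_0(R/\sqrt2).$$
Then $M\ge\rho^2$ for large $\rho$, and $A$ has these properties:

- $A\ge-1$ on $[0,\infty)$.
- $A\ge M$ on $[\lambda,2R-\lambda]$, which contains $[\lambda,5\lambda]$.
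- $A\le M$ on $[0,\lambda]$ and on $[2R,\infty)$.
- $A\le I_0(R)=O(M\exp(\lambda))=O(M\rho)$ on $[0,\infty)$.

Taking the constant term of a Laurent series in $w$ gives
$$A(\xi)=\frac1{2\pi i}\oint\exp\Big(\xi\,\frac{w^{-1}-w}2+Rw\Big)\frac{dw}w .$$
Integrate over the circle $|w+1|=\sqrt2$, which encloses $0$. On this circle $|w|^2+2\operatorname{Re}w=1$. Hence $|1-w|=\sqrt2\,|w|$, and so $|w^{-1}-w|/2=1$. Also $|w|\ge\sqrt2-1$. Differentiating under the integral, we get for every $n$
$$|A^{(n)}(0)|\le(2+\sqrt2)\exp(-R)\,I_0(\sqrt2R)=O\big(M\exp(-\lambda)\big)=O(M/\rho).$$

Let $q=\lceil\log_5\rho^2\rceil$ and
$$N(\xi)=\frac1M\sum_{i=0}^q\big(A(\xi/5^i)-1\big).$$
Then $N(0)=0$, and (a) follows by summing a geometric series. For $\xi\ge0$ each summand contributes at least $-2/M$, and $2(q+1)/M\le\frac14$. This gives the lower bound in (b). At most two of the points $\xi/5^i$ lie in $[\lambda,2R]$, so $N(\xi)\le O(\rho)+q+1$, which gives the upper bound. If $\lambda\le\xi\le\rho^2$, then some point $\xi/5^i$ lies in $[\lambda,5\lambda]$, which gives (c). $\blacksquare$

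**The case of two links.** For $u,v\in\mathcal P_r$, let $c(x)=x\,u(x)+(1-x)\,v(1-x)$. Let $c^+$ be the same expression with the constant and linear terms of $u$ and $v$ deleted. Define $\hat c$ from $\hat u,\hat v\in\mathcal P_r$ in the same way as $c$.

**Lemma 7.** *If $u(x)-v(1-x)$ and $\hat u(x)-\hat v(1-x)$ differ by a constant, then for all $x,y\in[0,1]$,*
$$c^+(x)\le O(\rho)\,\big(\hat c(x)+c(y)\big).$$

*Proof.* The sets $\mathcal P_r$ are nested, so we may assume that $r$ exceeds any absolute constant. The case $x=y$ is trivial, and by swapping the links we may assume $x<y$. Let $T=\hat c(x)+c(y)$ and $H=(y-x)/(1-x)\in(0,1]$. Define
$$a(\sigma)=(1-x)\big[u(x+(1-x)\sigma)-u(x)\big],\qquad b(\sigma)=(1-x)\,v\big((1-x)(1-\sigma)\big)=\sum_{j=0}^r\beta_j(1-\sigma)^j,$$
and define $\hat a,\hat b$ likewise. The polynomials $a,\hat a$ have nonnegative coefficients and no constant term. The polynomials $b,\hat b$ are nonnegative combinations of the powers $(1-\sigma)^j$. Moreover,
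$$H\,a(H)\le T,\qquad (1-H)\,b(H)\le T,\qquad \hat b(0)\le T.\tag{2}$$
By hypothesis $a-b-\hat a+\hat b$ is constant. So every linear functional $\Lambda$ with $\Lambda(1)=0$ satisfies
$$\Lambda(b)=\Lambda(a)-\Lambda(\hat a)+\Lambda(\hat b).\tag{3}$$

Since $x\,u(x)\le y\,u(y)\le T$, we have $c^+(x)\le T+\sum_{j\ge2}\beta_j$. Call $j$ *steep* if $(1-H)^{j+1}<1/\rho$. By (2), the $\beta_j$ with $j$ not steep sum to at most $\rho T$. It remains to show that $B=O(\rho T)$, where $B$ is the sum of $\beta_j$ over the steep $j\ge2$.

We will use the bound $1-H\ge\exp(-2H)$ for $H\le\frac34$. It shows that every steep $j$ satisfies
$$2H(j+1)>\ln\rho\qquad\text{if }H\le\tfrac34.\tag{4}$$

*Case 1: $H\ge1/\rho$.* Let $\Lambda(p)=p(0)-2p(H/2)+p(H)$. By convexity, $\Lambda(\hat a)\ge0$ and $\Lambda((1-\sigma)^j)\ge0$ for all $j$. Also $\Lambda(a)\le a(H)$ and $\Lambda(\hat b)\le\hat b(0)$.

Let $j\ge2$ be steep. If $H\ge\frac34$, then $(1-H/2)^j\le\frac{25}{64}$. Otherwise (4) gives $(1-H/2)^j\le\rho^{-1/6}$. In both cases $(1-H/2)^j\le\frac25$, so $\Lambda((1-\sigma)^j)\ge\frac15$. Now (2) and (3) give
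$$B/5\le\Lambda(b)\le T/H+T\le(\rho+1)T.$$

*Case 2: $H<1/\rho$.* Now $0$ and $1$ are not steep, so $b(0)\le B+\rho T$. We may assume that some $j\le r$ is steep. Then (4), together with $\ln\rho\ge\frac14\ln r$, gives $H\ge1/(16\rho^2)$. Hence $a(H)\le16\rho^2T$. Comparing the values of $a-b-\hat a+\hat b$ at $0$ and at $H$ gives
$$\hat a(H)\le a(H)+b(0)\le16\rho^2T+\rho T+B.\tag{5}$$

Let $\theta=\ln(1+H)$. Define $\Lambda$ on polynomials of degree at most $r$ by
$$\Lambda\big((1-\sigma)^j\big)=N(j\theta),\qquad 0\le j\le r.$$
Then $\Lambda(1)=0$. For $1\le n\le r$,
$$\Lambda(\sigma^n)=\sum_{j=0}^n(-1)^j\binom nj N(j\theta)=(-1)^n\sum_{i\ge1}N^{(i)}(0)\,\frac{\theta^i}{i!}\,\mathrm{sur}(i,n),$$
where $\mathrm{sur}(i,n)\ge0$ counts the surjections from $[i]$ to $[n]$. We have $\sum_i\mathrm{sur}(i,n)\theta^i/i!=(\exp(\theta)-1)^n=H^n$. So Lemma 6(a) gives $|\Lambda(\sigma^n)|\le(C/\rho)H^n$, and therefore
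$$\Lambda(a)-\Lambda(\hat a)\le\frac C\rho\big(a(H)+\hat a(H)\big).\tag{6}$$

Since $\theta\ge(1-2H)\ln\frac1{1-H}$, every steep $j\le r$ satisfies
$$j\theta\ge(1-2H)\ln\rho-H\ge\ln\rho-1,\qquad j\theta\le r/\rho\le\rho^2 .$$
Thus Lemma 6(b) and (c) give $\Lambda(b)\ge\frac34B-\frac14\rho T$ and $\Lambda(\hat b)\le C\rho T$. Substituting these bounds, (5) and (6) into (3), we obtain
$$\tfrac34B\le\frac C\rho\,B+O(\rho T).$$
As $\rho$ is large, $B=O(\rho T)$. $\blacksquare$

**General graphs.** The lemmas combine into the inequality that justifies optimism.

**Proposition 8.** *If $l$ and $\hat l$ are equivalent, then for all acyclic flows $f$ and $g$,*
$$\operatorname{cost}(f,l)\le O(\rho)\,\big(\operatorname{cost}(f,\hat l)+\operatorname{cost}(g,l)\big).$$

*Proof.* Extend the support of $f$ to a maximal $s$-$t$ dag $D$. For each class $S$ of $D$, let $x_S=f_{e_S}$ and $y_S=\min_{e\in S^+}g_e$. Form $c_S,c_S^+,\hat c_S$ from $u_S,v_S,\hat u_S,\hat v_S$.

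By Lemma 5(b), $g$ has flow $1$ on the fixed edges, at least $y_S$ on the edges of $S^+$, and at least $1-y_S$ on the edges of $S^-$. Hence
$$\sum_{e\text{ fixed}}l_e(1)+\sum_Sc_S(y_S)\le\operatorname{cost}(g,l).$$
A constant or linear term of a latency function contributes at most twice as much to the cost as to the potential. Therefore
$$\operatorname{cost}(f,l)\le\operatorname{cost}(g,l)+\sum_Sc_S^+(x_S)+2\Phi(f,l).\tag{7}$$
By Lemmas 5(a) and 7,
$$\sum_Sc_S^+(x_S)\le O(\rho)\sum_S\big(\hat c_S(x_S)+c_S(y_S)\big)\le O(\rho)\big(\operatorname{cost}(f,\hat l)+\operatorname{cost}(g,l)\big).$$
Finally, by Lemma 4,
$$\Phi(f,l)=\Phi(f,\hat l)+\Phi(g,l)-\Phi(g,\hat l)\le\operatorname{cost}(f,\hat l)+\operatorname{cost}(g,l).\qquad\blacksquare$$

**The algorithm.** We now prove Theorem 1(b). Let $g$ be the optimal flow for $l^*$.

*Step 1: learn $l^*$ up to equivalence.* For an $s$-$t$ dag $D$, let $f^0$ be the average of at most $m$ paths that cover $D$. Let $z^1,z^2,\dots$ be the signed incidence vectors of a cycle basis of $D$. The flows
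$$f^0+\frac1{2mr}\sum_in_iz^i,\qquad n_i\in\mathbb Z_{\ge0},\quad\sum_in_i\le r,$$
are positive on $D$. A polynomial of degree at most $r$ that vanishes at all of them vanishes on every flow on $D$. So it suffices to test (1) at these flows with $z=z^i$, over all $D$. Each test is a linear functional of the $m(r+1)$ coefficients of $l$. Without making any query, select at most $m(r+1)$ tests that span the rest.

To evaluate a test $(f,z)$ at $l^*$, apply Theorem 3 to $f$ with $2\delta<1/(2m)$. The resulting equilibrium $h=\operatorname{eqf}(l^*,\tau)$ is positive on the support of $f$, so $\sum_ez_e(l_e^*(h_e)+\tau_e)=0$. Thus $-z\cdot\tau$ is within $O(mr^2U\delta)$ of $\sum_ez_el_e^*(f_e)$. The latter is a rational number with a known denominator of polynomial length. So, with $\log(1/\delta)$ polynomial, rounding recovers it exactly.

*Step 2: choose a flow.* There are finitely many standard $\hat l$ equivalent to $l^*$. For each one, compute an acyclic flow of polynomial encoding length whose cost under $\hat l$ is at most $2\operatorname{opt}(\hat l)$. Keep the pair $(\hat l,f)$ of least cost. Since $l^*$ is itself a candidate, $\operatorname{cost}(f,\hat l)\le2\operatorname{opt}(l^*)$. Proposition 8 then gives $\operatorname{cost}(f,l^*)=O(\rho)\operatorname{opt}(l^*)$.

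*Step 3: induce the flow.* Apply Theorem 3 to $f$, with $\delta$ small enough that the cost changes by at most $1/(mU)\le\operatorname{opt}(l^*)$. Output the resulting tolls.

Only Steps 1 and 3 make queries, and they make polynomially many.

**Polynomial time on acyclic graphs.** Delete the edges that lie on no $s$-$t$ path. Then $D=G$ is the only dag needed in Step 1, which therefore takes polynomial time. We replace Step 2 by a convex program.

By linear programming, find any $\hat l\in\mathcal P_r^E$ equivalent to $l^*$. Let $\eta=(m(r+1)U)^{-2}$. Let the grid $\mathcal X$ consist of $0$, the points $\frac12(1+\frac1{r+1})^{-i}$ for $i=0,1,\dots$ down to the first one below $\eta$, and the reflections of all these points about $\frac12$. For each class $S$ and each $x\in\mathcal X$, solve the linear program
$$w_S(x)=\min\big\{x\,u(x)+(1-x)\,v(1-x)\big\}.$$
The minimum is over all $u,v\in\mathcal P_r$ for which the polynomials $u(\xi)-v(1-\xi)$ and $\hat u_S(\xi)-\hat v_S(1-\xi)$ differ by a constant. Let $\bar w_S$ be the lower convex envelope of these values on $[0,1]$. Compute a flow $f$ that minimizes the convex function
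$$\Phi(f,\hat l)+\sum_S\bar w_S(f_{e_S})$$
to within $1/(mU)$.

To analyze $f$, let $c_S$ and $c_S^+$ refer to $l^*$, and put $x_S=f_{e_S}$ and $y_S=g_{e_S}$. By Lemmas 5(a) and 7, $c_S^+(x)\le O(\rho)(w_S(x)+c_S(y_S))$ for $x\in\mathcal X$. Since $c_S^+$ is convex, the same bound holds on all of $[0,1]$ with $\bar w_S$ in place of $w_S$. So (7) gives
$$\operatorname{cost}(f,l^*)\le O(\rho)\Big(\operatorname{opt}(l^*)+\Phi(f,l^*)+\sum_S\bar w_S(x_S)\Big).$$
By Lemma 4 and the choice of $f$,
$$\Phi(f,l^*)+\sum_S\bar w_S(x_S)\le\Phi(g,l^*)+\sum_S\bar w_S(y_S)+\operatorname{opt}(l^*).$$

By Lemma 5(a), the true pair $(u_S,v_S)$ is feasible for the linear program, so $w_S\le c_S$ on $\mathcal X$. On each inner interval of the grid, $c_S$ varies by a factor of at most $(1+\frac1{r+1})^{r+1}<3$. On the two end intervals it varies by at most $|S|(r+1)^2U\eta$. Therefore
$$\sum_S\bar w_S(y_S)\le3\sum_Sc_S(y_S)+\frac1{mU}\le4\operatorname{opt}(l^*).$$
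Together with $\Phi(g,l^*)\le\operatorname{opt}(l^*)$, this gives $\operatorname{cost}(f,l^*)=O(\rho)\operatorname{opt}(l^*)$. Step 3 turns $f$ into tolls in polynomial time, which completes the proof of Theorem 1. $\blacksquare$
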